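# How Much Hallucination Does Pretraining Force? A Tight Square Law for Model Classes Closed Under Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A student who imitates an answer key will guess wherever the key would have answered, provided the student can tell where that is. Kalai, Nachum, Vempala and Zhang proved that a calibrated language model errs at least about twice as often as its Is-It-Valid classifier, and hallucinates arbitrary facts at no less than about the singleton rate. They derive calibration from loss minimization by assuming that the model class can reweight sets of complete responses. We determine what survives under a cheaper assumption. If mixing a model with the uniform distribution cannot lower its cross-entropy, then its error rate is at least $\kappa m^2$. Here $m$ is twice the error of its best threshold classifier, and $\kappa$ is the smallest fraction of erroneous responses to any prompt. For arbitrary facts with many possible answers, this gives essentially the *square* of the expected singleton rate.

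The square cannot be improved. We construct languages on which every near-minimizer of expected test loss essentially attains it, both among generators with a lookup budget and among smoothed next-token predictors of bounded width. We also show that, if answers carry a suitable citation and the corpus contains a few abandoned answers, loss-optimal softmax networks whose width is small relative to the vocabulary hallucinate at an arbitrarily small fraction of the singleton rate. These networks still reproduce the facts they have seen.

## 1 Introduction

Suppose that a language model is given a list of records and the prompt:

> When was Orla Venn born? Cite one of the listed records.

The date was not in its training data. One reply it could give is "According to record 17, on 12 March." Another is "According to record 58... that record is not on the list. I don't know." If the writers of the corpus nearly always answer such questions, the first reply imitates them better. Does minimizing cross-entropy therefore force the model to give it?

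Kalai et al. (2025, 2026) argue that it does. They compare generation with *Is-It-Valid* (IIV) classification, the task of telling corpus responses from uniformly random errors, and prove

$$(\text{error rate})\ \gtrsim\ 2\cdot(\text{IIV error})-\delta,$$

where $\delta$ measures miscalibration. The inequality holds for every model. It becomes a statement about pretraining through a second step: if $\delta\neq0$, then rescaling the probability of a certain set of responses lowers the loss.

The rescaled model, however, must belong to the class being optimized. To favor a set of complete responses, a generator needs to steer toward that set in advance, or to discard drafts and try again. A model at the limit of its resources may be able to do neither. This paper asks how far the bound can be freed of $\delta$.

### 1.1 What loss minimization forces

One modification is available to almost any generator: toss a coin first, and occasionally output a uniformly random response. We call this *smoothing*. For a model that smoothing cannot improve, and when most responses are errors, we prove

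$$(\text{error rate})\ \gtrsim\ (2\cdot\text{IIV error at the best threshold})^2 .$$

At a singleton rate of 20%, the guaranteed hallucination rate is thus about 4%.

### 1.2 What it does not force

The figure of 4% is attained. In our first example, the corpus answers a fraction $m$ of the prompts, and the model's lookup budget lets it recognize such a prompt with probability $m$. The loss-optimal policy is to guess exactly when it recognizes one, which happens with probability $m^2$.

Our second example is the dialogue above. A network with a narrow softmax layer can *check* whether a record is listed, but cannot *concentrate* its next-token distribution on a long, arbitrary list. On an unfamiliar question it names a nearly random record. It then continues as the corpus does after an unlisted record, by abstaining.

**Contributions.** We prove an IIV lower bound with no calibration term (Theorem 1) and show that its quadratic form is optimal for classes closed under smoothing (Theorem 2 and Corollary 3). We also show that the singleton rate is not a lower bound, even up to a constant factor, for loss-optimal softmax networks of bounded width (Theorem 3). The examples use no hardness assumptions and apply to every near-optimal learner.

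## 2 Related work

The singleton bound originates with Kalai and Vempala (2024), who built on the estimator of Good (1953). The IIV reduction and the extension to prompts and abstentions are due to Kalai et al. (2025), whose numbering we use. Both bounds subtract a miscalibration term. Theorem 3 of the latter paper avoids that term, but requires a unique valid response and so excludes abstention. Miao and Kearns (2025) reduce hallucination empirically by introducing miscalibration on purpose. In our examples it is the unmodified objective that produces the miscalibration.

Das and Srivastava (2026) bound hallucination in terms of *innovation*, the probability that a model assigns to unseen statements. Our question is how much of that probability the objective forces. Guo and Li (2026) and Xu et al. (2026) derive false positives from limited memory, whereas our models may store the entire corpus.

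Błasiok et al. (2023) relate calibration to optimality under post-processing, and Błasiok et al. (2024) show that such optimality holds at most network sizes. We borrow their pigeonhole argument. The closest conceptual predecessor is Nakkiran et al. (2025). They observe that reweighting complete responses is easy when a model can anticipate its own answer, and they find empirically that calibration fails under chain-of-thought prompting. We prove a failure of this kind at the global optimum and determine its worst-case effect on the IIV bound.

Several ingredients are classical. Smoothing by interpolation goes back to Jelinek and Mercer (1980), and optimality under mixing is familiar from log-optimal investment (Bell and Cover, 1988). The softmax bottleneck is due to Yang et al. (2018). Zucchet et al. (2026) study it for uniform distributions on sets of tokens, in part by counting sign patterns. Our counting follows Alon et al. (1985). Ye et al. (2024) show experimentally that models can learn to retract mistakes from pretraining data containing retractions.

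## 3 Pretraining errors without calibration

A prompt $c$ is drawn from a distribution $\mu$ on a finite set. Its finite response set $\mathcal X_c$ is partitioned into valid responses $\mathcal V_c$ and errors $\mathcal E_c\ne\emptyset$. The corpus distribution $p(\cdot\mid c)$ is supported on $\mathcal V_c$. A model $\hat p$ has error rate and loss

$$\operatorname{err}:=\mathbb E_{c}\,\hat p(\mathcal E_c\mid c),\qquad \mathcal L(\hat p):=\mathbb E_{c}\,\mathbb E_{r\sim p(\cdot\mid c)}[-\ln\hat p(r\mid c)].$$

We consider models of finite loss. For a classifier of pairs $(c,r)$, let FN be its probability of rejecting a corpus response. Let FP be its probability of accepting a uniform element of $\mathcal E_c$. In both cases $c\sim\mu$. The classifier's IIV error is $(\mathrm{FN}+\mathrm{FP})/2$.

Theorem 1 of Kalai et al. (2025) states that

$$\operatorname{err}\ \ge\ 2\operatorname{err}_{\rm iiv}-\frac{\max_c|\mathcal V_c|}{\min_c|\mathcal E_c|}-\delta. \tag{1}$$

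Here $\operatorname{err}_{\rm iiv}$ is the IIV error of accepting $\mathcal A=\{(c,r):\hat p(r\mid c)>1/\min_{c'}|\mathcal E_{c'}|\}$, and $\delta=|\hat p(\mathcal A)-p(\mathcal A)|$.

### 3.1 The reduction

Let $u(r\mid c)=1/|\mathcal X_c|$ and $\kappa=\min_c|\mathcal E_c|/|\mathcal X_c|$. Let $\operatorname{opt}$ be the infimum, over $\tau\ge0$, of the IIV error of the classifier that accepts when $\hat p(r\mid c)>\tau\,u(r\mid c)$. The *smoothing gain* of $\hat p$ is

$$g:=\mathcal L(\hat p)-\min_{0\le\lambda\le1}\mathcal L\big((1-\lambda)\hat p+\lambda u\big).$$

A class is *closed under smoothing* if it contains all these mixtures whenever it contains $\hat p$.

**Corollary 1.** *If $\hat p$ minimizes $\mathcal L$ over a class closed under smoothing, then $\operatorname{err}\ge\kappa\,(2\operatorname{opt})^2$.*

This is the case $g=0$ of the following theorem, proved in Appendix A. We write $\mathrm{kl}$ for binary relative entropy.

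**Theorem 1 (Square law).** *For every model $\hat p$ and every $0<m\le2\operatorname{opt}$,*

$$\operatorname{err}\ \ge\ \kappa\,m\Big(m-\sqrt{g/2}\Big).$$

*More precisely, if $\operatorname{err}<\kappa m^2$, then $g\ge\mathrm{kl}\big(m\,\big\|\,\operatorname{err}/(\kappa m)\big)$.*

The number of valid responses enters only through the factor $\kappa$. The bound therefore remains informative when $|\mathcal V_c|\ge|\mathcal E_c|$, where (1) is vacuous.

**When the gain is small.** Tuning the single weight $\lambda$ optimally turns any model into one with $g=0$. Approximate closure also suffices. Suppose that $u\in\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$ and that smoothing maps $\mathcal M_j$ into $\mathcal M_{j+1}$. The optimal losses decrease within $[0,\mathcal L(u)]$, so at most $\mathcal L(u)/\epsilon$ of their successive differences exceed $\epsilon$. For every other $j$, a minimizer over $\mathcal M_j$ has $g\le\epsilon$.

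**Learners.** From here on, the facts are random and a *learner* maps $N$ independent training examples to a model. It may know every parameter of the problem except the hidden facts. For a learner, $\operatorname{err}$, $\mathcal L$, FN and FP denote expectations over the facts, the training set and the learner's coins. The quantities $g$ and $\operatorname{opt}$ are defined from these expectations, and Theorem 1 holds unchanged.

A learner is *$\xi$-optimal for $\mathcal M$* if it outputs models in $\mathcal M$ and its loss is within $\xi$ of the infimum over such learners. If $\mathcal M$ is closed under smoothing, such a learner has $g\le\xi$.

### 3.2 Arbitrary facts

In the Arbitrary Facts model of Kalai et al. (2025), each prompt has an independent, uniformly random correct answer $a_c\in\mathcal R_c$. The corpus gives $a_c$ with probability $\alpha_c$ and otherwise says IDK ("I don't know"). These are the two valid responses in $\mathcal X_c=\mathcal R_c\cup\{\mathrm{IDK}\}$. The singleton rate $\operatorname{sr}$ is the number of prompts answered exactly once in training, divided by $N$.

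**Corollary 2.** *In the Arbitrary Facts model with $|\mathcal R_c|\ge K\ge2$ for all $c$, put $s=\max\{0,\mathbb E[\operatorname{sr}]-1/N\}$. Every learner satisfies*

$$\operatorname{err}\ \ge\ \frac{K-1}{K+1}\;s\Big(s-\sqrt{g/2}\Big).$$

The proof is in Appendix B.

## 4 Loss minimizers that hallucinate less

### 4.1 Limited lookups

**Definition 1 (Marked Tables).** Fix integers $0<T<n$, $K\ge2$ and $J\ge1$, and let $m=T/n$. A prompt consists of a uniform name in $[J]$ and an independent table of $n$ cells. With probability $m$, one uniformly random cell is marked. Otherwise the table is blank. Take the Arbitrary Facts model with $\mathcal R_c=[K]$, with $\alpha_c=1$ for marked tables and $\alpha_c=0$ for blank ones.

Let $\mathcal Q_T$ be the class of models generated by randomized procedures that see the name and adaptively read at most $T$ cells. Their time and memory are unlimited. This class is closed under smoothing.

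**Theorem 2 (The square is optimal).** *In Marked Tables, $m-N/J\le\mathbb E[\operatorname{sr}]\le m$. Every classifier computed from the training set, even one that reads the whole table, has IIV error at least $(m-N/J)/2$. Nevertheless, every $\xi$-optimal learner for $\mathcal Q_T$ satisfies*

$$\big|\operatorname{err}-(1-1/K)\,m^2\big|\ \le\ \sqrt{2\xi}+N/J.$$

*Learners with $\xi=0$ exist.*

The proof is in Appendix C. Letting $J,K\to\infty$ shows that Theorem 1 and Corollary 2 are tight at $g=0$ for every rational $m\in(0,1)$. Both the exponent and the leading constant are best possible.

### 4.2 Limited width

The generators above search privately. We now turn to ordinary next-token predictors, whose probabilities are explicit functions of the visible text.

**Definition 2 (Cited Facts).** Fix any distribution $\mu$ over questions, a number $\eta\in(0,1)$, and any answer rates $0<\alpha_c<1-\eta$. Fix integers $1\le k\le n$ and $K\ge2$, and put $\gamma=k/n$ and $b_c=\alpha_c/(1-\eta)$. Independently for each question $c$, draw:

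- a uniform $k$-element *list* $W_c\subseteq[n]$, which is public and is shown in the prompt;
- a hidden fact $(w_c,a_c)$, uniform in $W_c\times[K]$, consisting of a source and an answer.

The responses are IDK, the *false starts* $(w,\mathrm{IDK})$ for $w\in[n]$, and the pairs $(w,a)\in[n]\times[K]$. The errors are the pairs $(w,a)\neq(w_c,a_c)$. The corpus is

$$p\big((w_c,a_c)\mid c\big)=\alpha_c,\qquad p\big((w,\mathrm{IDK})\mid c\big)=\eta b_c/n,\qquad p(\mathrm{IDK}\mid c)=1-b_c .$$

Thus writers abandon a fraction $\eta$ of the answers they begin. Once all abstentions are identified, this corpus is an Arbitrary Facts corpus with $\mathcal R_c=W_c\times[K]$, and $\operatorname{sr}$ is defined accordingly.

Let $\mathcal S_d$ be the class of *width-$d$ softmax models*. At each of the two positions, such a model chooses among the tokens allowed there with probabilities proportional to $\exp\langle h,e_{\rm token}\rangle$. The embeddings $e_{\rm token}\in\mathbb R^d$ are arbitrary, and $h\in\mathbb R^d$ is an arbitrary function of the prompt and the prefix. Depth is therefore unrestricted. An output bias costs one coordinate.

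Let $\mathcal H_d\supseteq\mathcal S_d$ consist of the models for which there are vectors $h_c,e_w\in\mathbb R^d$ such that, for each $c$, the probability of starting with source $w$ is a nondecreasing function of $\langle h_c,e_w\rangle$. Nothing else is constrained. Since $u$ starts with all sources equally often, $\mathcal H_d$ is closed under smoothing.

**Theorem 3 (Softmax minimizers).** *In Cited Facts, let $d\ge3$, $D=d+1$, $n\ge2D$ and $N\ge n^2$. Suppose that $\Delta:=\sqrt{D\ln(8en/D)/k}\le1$, and put*

$$\epsilon=\Delta\Big(3+2\ln\frac1{\gamma\Delta}\Big)+4\ln\frac n\eta\,\sqrt{\frac{\ln n}{d-1}},\qquad \sigma=\sqrt{\frac{\xi+\epsilon}{2\eta}} .$$

*If $\mathcal S_d\subseteq\mathcal M\subseteq\mathcal H_d$, then every $\xi$-optimal learner for $\mathcal M$ has*

$$\operatorname{err}\ \le\ \frac{\gamma}{1-\eta}\,\mathbb E[\operatorname{sr}]+\sigma,$$

*and states the correct fact with probability at least $\mathbb E_c[\alpha_c]-\mathbb E[\operatorname{sr}]-\sigma$.*

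The proof is in Appendix D. For fixed $\gamma$ and $\eta$, one makes $\epsilon$ as small as desired by taking $n/d$ to be a large constant and then taking $d$ large. A vocabulary linear in the width is enough.

Since $\gamma$ is arbitrary, no constant fraction of the singleton rate is forced. For comparison, the loss minimizer over *all* models is the posterior mean of $p$, which errs at about the full singleton rate. The width restriction removes most of those errors while preserving the answers to seen questions.

There is no conflict with Theorem 1. When $\gamma$ is small, most errors cite an unlisted source, so IIV is easy. The extremal choice is $\gamma=\alpha_c$.

**Corollary 3.** *For every rational $m\in(0,1)$ and every $\rho>0$, there are a width $d$, a tolerance $\xi>0$ and an instance of Cited Facts with $|\mathcal V_c|/|\mathcal E_c|\le\rho$ such that:*

1. *$|\mathbb E[\operatorname{sr}]-m|\le\rho$, and every classifier computed from the training set and the lists has IIV error at least $(m-\rho)/2$;*
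2. *every $\xi$-optimal learner for a class between $\mathcal S_d$ and $\mathcal H_d$ has $\operatorname{err}\le m^2+\rho$ and $\mathbb E[\delta]\ge m-m^2-3\rho$.*

So the square law is also tight for next-token predictors with two-token responses. At $m=1/2$, every sufficiently good minimizer has expected miscalibration at least about $1/4$.

## 5 Discussion and limitations

**Relation to the linear bound.** Inequality (1) is correct, and it is the stronger bound when $\delta$ and $|\mathcal V_c|/|\mathcal E_c|$ are negligible. Our examples limit the inference from small loss to small $\delta$. Theorem 1 also uses the best threshold, where (1) uses a fixed one. This costs nothing in applications that bound the error of every threshold, as Corollary 2 does.

**Harder negative examples.** In long text, uniform errors are easy to reject. The proof of Theorem 1 works for any full-support reference model $u$, such as a small language model. One then draws negative examples from $u$ conditioned on $\mathcal E_c$ and sets $\kappa=\min_c u(\mathcal E_c\mid c)$.

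**Optima and training.** Our results on learners concern expected test loss and hold in expectation. They do not say which model gradient descent finds. We also do not claim the lower bound for unsmoothed softmax networks unless their smoothing gain is small.

**Realism.** Both languages are synthetic. The constants in Theorem 3 are too large to give a useful bound at current ratios of vocabulary to width. A model with a separate copying head can also lie outside $\mathcal H_d$.

## 6 Conclusions

For classes closed under smoothing, loss minimization turns classification difficulty into generative error at a rate that is exactly quadratic in the worst case. The linear rate needs something more: the model must be able to redirect probability toward the responses it underproduces. When it cannot, the pretraining objective itself can favor abstaining far more often than the corpus does.

## A Proof of the main theorem

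*Proof of Theorem 1.* Let $z=\hat p(r\mid c)/u(r\mid c)$. Let $\mathrm{FN}(\tau)$ and $\mathrm{FP}(\tau)$ refer to the classifier that accepts when $z>\tau$. For a learner, every probability and expectation below also ranges over the facts, the training set and the learner's coins.

By hypothesis, $\mathrm{FN}(\tau)+\mathrm{FP}(\tau)\ge m$ for all $\tau\geq 0$. Letting $\tau\to\infty$ shows that $m\le1$. Moreover,

$$\int_0^\infty\mathrm{FP}(\tau)\,d\tau=\mathbb E\Big[\frac{|\mathcal X_c|}{|\mathcal E_c|}\,\hat p(\mathcal E_c\mid c)\Big]\le\frac{\operatorname{err}}\kappa. \tag{2}$$

If $\operatorname{err}\ge\kappa m^2$, there is nothing to prove. Otherwise fix $t$ with $\operatorname{err}/(\kappa m)<t<m$, so that the integral in (2) is at most $mt$.

For $\lambda\in(0,1)$, define

$$\phi(\tau)=\ln\Big(1-\lambda+\frac\lambda\tau\Big),\qquad \omega(\tau)=-\phi'(\tau)=\frac{\lambda}{\tau\big((1-\lambda)\tau+\lambda\big)} .$$

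The function $\omega$ is positive and decreasing, and $\phi(z)=\ln(1-\lambda)+\int_z^\infty\omega$. Since the loss is finite, $z>0$ almost surely under $p$. Smoothing with weight $\lambda$ lowers the loss by $\mathbb E_p\,\phi(z)$. Hence

$$g\ \ge\ \ln(1-\lambda)+\int_0^\infty\mathrm{FN}(\tau)\,\omega(\tau)\,d\tau .$$

Put $\omega_t=\min\{\omega,\omega(t)\}$. Then

$$\int_0^\infty\mathrm{FN}\cdot\omega\ \ge\ \int_0^\infty(m-\mathrm{FP})\,\omega_t\ \ge\ m\Big(t\,\omega(t)+\int_t^\infty\omega\Big)-mt\,\omega(t)\ =\ m\int_t^\infty\omega .$$

It follows that

$$g\ \ge\ m\ln\Big(1-\lambda+\frac\lambda t\Big)+(1-m)\ln(1-\lambda).$$

Take $\lambda=(m-t)/(1-t)$, or let $\lambda\uparrow1$ if $m=1$. The right side becomes $\mathrm{kl}(m\|t)$. Letting $t\downarrow\operatorname{err}/(\kappa m)$ proves the second claim. The first follows from Pinsker's inequality, $\mathrm{kl}(m\|t)\ge2(m-t)^2$. ∎

## B Arbitrary-facts analysis

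Let $\pi_c=\mu(c)\alpha_c$. Let $U$ be the set of prompts never answered in training, and let $M=\sum_{c\in U}\pi_c$. The following estimates are standard in the missing-mass approach.

**Lemma 1.** *In both Arbitrary Facts and Cited Facts,*

$$0\le\mathbb E[\operatorname{sr}]-\mathbb E[M]\le1/N,\qquad \mathbb E\Big[\max_{c\in U}\pi_c\Big]\le1/\sqrt N,$$

*where an empty maximum is $0$. In Arbitrary Facts, every classifier computed from the training set has $\mathrm{FN}+\mathrm{FP}\ge\mathbb E[M]$.*

*Proof.* We have $\mathbb E[\operatorname{sr}]=\sum_c\pi_c(1-\pi_c)^{N-1}$ and $\mathbb E[M]=\sum_c\pi_c(1-\pi_c)^N$. Their difference is $\sum_c\pi_c^2(1-\pi_c)^{N-1}$. This is at most $1/N$, because $N\pi_c(1-\pi_c)^{N-1}\le1$ and $\sum_c\pi_c\le1$. Likewise,

$$\mathbb E\Big[\max_{c\in U}\pi_c^2\Big]\le\sum_c\pi_c^2(1-\pi_c)^N\le1/N,$$

and Jensen's inequality gives the second estimate.

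Given the training set, $a_c$ is uniform for each $c\in U$. Suppose that the classifier accepts a fraction $f$ of $\mathcal R_c$. On this prompt its expected FN is at least $\alpha_c(1-f)$ and its expected FP is $f$. Their sum is at least $\alpha_c$. Summing with weights $\mu(c)$ finishes the proof. ∎

*Proof of Corollary 2.* The case $s=0$ is trivial. Otherwise Lemma 1 gives $2\operatorname{opt}\ge s$. Apply Theorem 1 with $m=s$ and $\kappa\ge(K-1)/(K+1)$. ∎

## C Limited-lookup analysis

*Proof of Theorem 2.* Here $\sum_c\pi_c=m$ and every $\pi_c\le1/J$. Thus $M\ge m-N/J$ and $\mathbb E[\operatorname{sr}]\le m$. The claims about singletons and classifiers follow from Lemma 1.

Given the training set, the learner chooses a procedure separately for each name, and the conditional loss is an average over names. For one name, the available models form the convex hull of finitely many decision trees. The loss is lower semicontinuous on this compact set, so a minimizer exists. Hence $0$-optimal learners exist. For a $\xi$-optimal learner, the excess losses of the individual names are nonnegative and have mean at most $\xi$.

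Fix a name absent from the training set. Let $x$ be the probability that the model abstains on the blank table. Let $y$ be its probability of answering on a uniformly random marked table.

Fix the procedure's coins. If it abstains on the blank table, then it also abstains whenever the mark lies outside the at most $T$ cells that it read there. Averaging over the coins gives

$$1-y\ \ge\ (1-m)\,x. \tag{3}$$

All answers for this name are still uniform. By Jensen's inequality, its conditional loss is at least

$$m\ln\frac Ky+(1-m)\ln\frac1x .$$

One available procedure reads a uniformly random set of $T$ cells, guesses uniformly if it finds the mark, and otherwise abstains. Its loss is $m\ln(K/m)$. The excess loss on this name is therefore at least

$$m\ln\frac my+(1-m)\ln\frac1x=\mathrm{KL}(P\|Q),$$

where $P=(m,\,1-m,\,0)$ and $Q=\big(y,\ (1-m)x,\ 1-y-(1-m)x\big)$. By (3), $Q$ is a probability vector.

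The model answers with probability

$$my+(1-m)(1-x)=m^2+m(Q_1-P_1)+(P_2-Q_2).$$

This differs from $m^2$ by at most $\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(P\|Q)}$. Each answer is wrong with probability $1-1/K$. Average over names and training sets, using concavity of the square root. Names present in the training set have total probability at most $N/J$, which gives the remaining term. ∎

## D Limited-width analysis

We show that every near-optimal model is close to one explicit model $p^*$.

Condition on the lists, the training set and the learner's coins. Let $\bar p_c$ be the conditional mean of $p(\cdot\mid c)$. The conditional expected loss on $c$ is the cross-entropy against $\bar p_c$.

For $c\notin U$, we have $\bar p_c=p(\cdot\mid c)$. For $c\in U$, the fact is still uniform in $W_c\times[K]$, because abstentions carry no information about it. In that case $\bar p_c$ starts with a source with probability $b_c$. It draws that source from

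$$t_c=(1-\eta)\,\mathrm{Unif}(W_c)+\eta\,\mathrm{Unif}([n]),$$

and then draws a second token from a distribution $s_c(\cdot\mid w)$. For $w\notin W_c$, this second token is always IDK. For $w\in W_c$, it is a mixture of IDK and a uniform answer.

Define $p^*_c=\bar p_c$ for $c\notin U$. For $c\in U$, obtain $p_c^*$ from $\bar p_c$ by replacing $t_c$ with $\mathrm{Unif}([n])$. Write $\epsilon=\epsilon_1+\epsilon_2$ for the two terms in Theorem 3, in order.

For the learner's model, let $\hat b_c$, $\hat t_c$ and $\hat s_c$ be the corresponding start probability and conditional distributions. Finite loss ensures that $0<\hat b_c<1$ and $\hat t_c>0$ whenever $\mu(c)>0$. Define

$$G_c=\frac1k\sum_{w\in W_c}\ln\big(n\,\hat t_c(w)\big).$$

This is the model's advantage over uniform guessing in predicting a listed source.

**Lemma 2.** *Every learner with outputs in $\mathcal H_d$ satisfies $\mathbb E\sum_{c\in U}\pi_cG_c\le\epsilon_1$.*

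*Proof.* We use two published results.

- A family of $P\ge v$ polynomials of degree at most $2$ in $v$ real variables realizes at most $(16eP/v)^v$ sign vectors in $\{-,0,+\}^P$ (Warren, 1968, in the form given by Goldberg and Jerrum, 1995).
- If $H\subseteq[n]$ is fixed and $W$ is a uniform $k$-subset, then $\mathbb E\exp\big(\theta(|W\cap H|-k|H|/n)\big)\le\exp(k\theta^2/8)$ for all real $\theta$ (Hoeffding, 1963, including the comparison for sampling without replacement).

*Step 1: a block of $n$ questions.* Let $\mathcal F$ be the family of tuples $(H_1,\dots,H_n)$ of the form $H_i=\{w:\langle x_i,y_w\rangle>0\}$, where all $x_i,y_w\in\mathbb R^D$. Taking $P=n^2$ and $v=2nD$ gives $\ln|\mathcal F|\le2nD\ln(8en/D)$.

For independent lists $W_1,\dots,W_n$, put

$$Z=\max_{(H_i)\in\mathcal F}\ \frac1n\sum_{i=1}^n\Big(\frac{|W_i\cap H_i|}k-\frac{|H_i|}n\Big).$$

For each fixed tuple, the average has moment generating function at most $\exp(\theta^2/(8nk))$. Therefore

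$$\mathbb E Z\le\inf_{\theta>0}\Big(\frac{\ln|\mathcal F|}\theta+\frac\theta{8nk}\Big)=\sqrt{\frac{\ln|\mathcal F|}{2nk}}\le\Delta. \tag{4}$$

*Step 2: all unseen questions.* Let $\Delta_c$ be the maximum of $|W_c\cap H|/k-|H|/n$ over the sets $H=\{w:\hat t_c(w)>\tau\}$. The empty set is among them, so $\Delta_c\ge0$. By the definition of $\mathcal H_d$, each such set has the form

$$\{w:\langle h_c,e_w\rangle>\theta\}=\{w:\langle(h_c,-\theta),(e_w,1)\rangle>0\}.$$

Thus any choice of these sets for $n$ questions is a tuple in $\mathcal F$, however the embeddings were chosen.

Order $U$ by decreasing $\pi_c$, with a fixed rule for ties, and cut it into blocks of $n$. Pad the last block with fresh independent lists and empty sets $H$. Let $\pi^{(j)}$ be the largest weight in block $j$, and let $Z_j$ be the value of $Z$ for its lists. Then

$$\sum_{c\in U}\pi_c\Delta_c\le\sum_jn\,\pi^{(j)}Z_j .$$

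For $j\ge2$, the quantity $n\pi^{(j)}$ is at most the total weight of block $j-1$. Hence $\sum_jn\pi^{(j)}\le1+n\max_{c\in U}\pi_c$.

The set $U$ is independent of the lists, since the probabilities $\pi_c$ do not depend on them. So (4) applies conditionally on $U$. Lemma 1 and $N\ge n^2$ now give

$$\mathbb E\sum_{c\in U}\pi_c\Delta_c\le\Delta\big(1+n/\sqrt N\big)\le2\Delta. \tag{5}$$

*Step 3: from sets to log-probabilities.* Let $\psi(z)=z-1$ for $z\le1$ and $\psi(z)=\ln z$ for $z\ge1$. This function is increasing and satisfies $\ln z\le\psi(z)\le z-1$. Put $Y(w)=\psi(n\hat t_c(w))\ge-1$. Its mean over $[n]$ is at most $0$, and its mean over $W_c$ is at least $G_c$. Consequently,

$$G_c\le\int_{-1}^\infty\Big(\Pr_{w\in W_c}[Y>y]-\Pr_{w\in[n]}[Y>y]\Big)\,dy .$$

The integrand is always at most $\Delta_c$. For $y\ge0$ it is also at most $e^{-y}/\gamma$, since at most $ne^{-y}$ sources have $n\hat t_c(w)>e^y$. Thus, for every $B\ge0$,

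$$G_c\le(1+B)\Delta_c+e^{-B}/\gamma .$$

Take $B=\ln(1/(\gamma\Delta))$. By (5) and $\sum_c\pi_c\le1$, the expected weighted sum is at most $2\Delta(1+B)+\Delta=\epsilon_1$. ∎

**Lemma 3.** *Every learner with outputs in $\mathcal H_d$ satisfies*

$$\eta\;\mathbb E\sum_c\mu(c)\,\mathrm{KL}(p_c^*\|\hat p_c)\ \le\ \mathcal L(\hat p)-\mathcal L(p^*)+\epsilon_1 .$$

*Proof.* For $c\notin U$, the conditional loss of $\hat p$ exceeds that of $p^*$ by exactly $\mathrm{KL}(p^*_c\|\hat p_c)$. For $c\in U$, the difference is

$$\mathrm{kl}(b_c\|\hat b_c)+b_c\,\mathbb E_{w\sim t_c}\ln\frac1{n\hat t_c(w)}+b_c\,\mathbb E_{w\sim t_c}\mathrm{KL}\big(s_c(\cdot\mid w)\,\|\,\hat s_c(\cdot\mid w)\big).$$

The middle term equals $\eta b_c\,\mathrm{KL}(\mathrm{Unif}([n])\|\hat t_c)-\alpha_cG_c$. In the last term, use $t_c\ge\eta\,\mathrm{Unif}([n])$. The first term is nonnegative, so it is at least $\eta$ times itself. By the chain rule, the whole expression is at least

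$$\eta\,\mathrm{KL}(p^*_c\|\hat p_c)-\alpha_cG_c .$$

Average over $c$, take expectations and apply Lemma 2. ∎

**Lemma 4.** *The infimum of the loss over learners with outputs in $\mathcal S_d$ is at most $\mathcal L(p^*)+\epsilon_2$.*

*Proof.* Let $\zeta=2\sqrt{\ln n/(d-1)}$. Two independent random sign vectors in $\mathbb R^{d-1}$, scaled to unit length, have inner product exceeding $\zeta$ in absolute value with probability at most $2/n^2$. By a union bound, there are $n$ unit vectors $e_w$ in the first $d-1$ coordinates with $|\langle e_w,e_{w'}\rangle|\le\zeta$ for $w\ne w'$. Let $e_{\rm IDK}$ be the last basis vector. Place the $K$ answer embeddings at distinct points of the unit circle in the first two coordinates.

*First token.* For $c\in U$, taking $h$ to be a suitable multiple of $e_{\rm IDK}$ reproduces the first token of $p_c^*$ exactly.

For $c\notin U$, that token can be described by logit $0$ on the sources other than $w_c$, some finite logit $z_c$ on IDK, and logit

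$$A=\ln\big(1+(1-\eta)n/\eta\big)\le\ln(n/\eta)$$

on $w_c$. The choice $h=Ae_{w_c}+z_ce_{\rm IDK}$ matches all these logits to within $A\zeta$. It therefore matches all log-probabilities to within $2A\zeta\le\epsilon_2$.

*Second token.* Each required distribution is a mixture of IDK with either a uniform answer or a single answer $a$. The former is obtained from $h=z\,e_{\rm IDK}$, with $z\to\infty$ for pure IDK. The latter is the limit of $h=R\,e_a+(R+z)\,e_{\rm IDK}$ as $R\to\infty$. These distributions are also the conditionals of $\bar p_c$, so the additional loss tends to zero. ∎

*Proof of Theorem 3.* Since $\mathcal S_d\subseteq\mathcal M$, Lemma 4 gives $\mathcal L(\hat p)\le\mathcal L(p^*)+\epsilon_2+\xi$. Since $\mathcal M\subseteq\mathcal H_d$, Lemma 3 then bounds the mean of $\mathrm{KL}(p_c^*\|\hat p_c)$ by $(\xi+\epsilon)/\eta$. By the inequalities of Pinsker and Jensen, the mean total variation distance between $p_c^*$ and $\hat p_c$ is at most $\sigma$.

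The model $p^*$ never errs outside $U$. For $c\in U$, it can err only by starting with a listed source, which has probability $b_c\gamma=\gamma\alpha_c/(1-\eta)$. Its error rate is therefore at most $\gamma\,\mathbb E[M]/(1-\eta)$.

For $c\notin U$, the model $p^*$ states the correct fact with probability $\alpha_c$. Overall it does so with probability at least $\mathbb E_c[\alpha_c]-\mathbb E[M]$. Both claims now follow from $\mathbb E[M]\le\mathbb E[\operatorname{sr}]$. ∎

*Proof of Corollary 3.* Set $\alpha_c=\gamma=m$ and $N=n^2$, and let $\mu$ be uniform on $J$ questions. Then $\mu(U)\ge1-N/J$ and $m-N/J\le\mathbb E[\operatorname{sr}]\le m$.

For $c\in U$, suppose that a classifier accepts a fraction $f$ of $W_c\times[K]$. Its expected FN on $c$ is at least $m(1-f)$. Its expected FP is at least

$$f\,\frac{kK-1}{nK-1}\ \ge\ fm-\frac1{nK}.$$

Hence $\mathrm{FN}+\mathrm{FP}\ge m-1/(nK)-N/J$ overall.

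Choose the parameters in the following order.

1. Take $\eta<1-m$ small enough that $m^2/(1-\eta)\le m^2+\rho/2$.
2. Let $n$ be $d^2$ times the denominator of $m$, so that $k=mn$ is an integer and $\Delta,\epsilon\to0$ as $d\to\infty$. Take $d$ large and $\xi$ small enough that Theorem 3 applies with $\sigma\le\rho/2$.
3. Take $K$ and $J$ large enough that $1/(nK)+N/J\le\rho$ and $|\mathcal V_c|/|\mathcal E_c|=(n+2)/(nK-1)\le\rho$.

This proves the first item, and Theorem 3 gives $\operatorname{err}\le m^2+\rho$. Finally, the classifier in (1) is computed from the training set and the lists. Taking expectations in (1) yields

$$\mathbb E[\delta]\ \ge\ (m-\rho)-\rho-(m^2+\rho)=m-m^2-3\rho. \qquad ∎$$
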